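# Stretching Without Splitting: In-Sample Metric Learning for One-Nearest-Neighbor Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** MALTS learns a matching metric on one part of the data and estimates treatment effects on another. We ask what this split protects against. We study one-nearest-neighbor matching for the average treatment effect when the metric minimizes a leave-one-out, one-nearest-neighbor loss on the estimation sample. We assume a fixed number $p\ge2$ of covariates with positive Lipschitz densities on a convex body, smooth regression functions, and bounded additive noise whose law depends only on the arm.

Suppose every direction that can be stretched is relevant to the outcome. For $p\in\{2,3\}$, the leading term of the error is $\beta\sqrt{2(p-1)\log\log n/n}$ for diagonal stretches and $\beta\sqrt{\log n/n}$ for full ones. The constant $\beta$ is explicit. It is nonzero when arms of unequal size share a skewed noise law, and root-$n$ confidence intervals then have coverage tending to zero. For $p\ge5$, the learned metric converges and, apart from the usual matching bias, the estimator has the same normal limit as under a fixed metric. Both results come from a formula for the range of the estimator over any growing family of stretches whose matches shrink to points.

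## 1 Introduction

An analyst who matches treated patients to controls must first decide what makes two patients similar. MALTS (Parikh, Rudin and Volfovsky, 2022) lets the data decide, by stretching the covariates so that neighbors predict one another's outcomes. To keep the inference honest, the units that train the stretch are not used to estimate effects with it.

This precaution looks dispensable. A diagonal stretch has only $p$ parameters, and low-dimensional nuisance parameters can usually be fitted in-sample. The loss can leave each unit out of its own prediction. It also never compares a treated outcome with a control outcome, so it seems unable to favor any value of the effect. *Is the split needed?*

Table 1 gives the answer for matching with one neighbor. The split is needed in dimensions two and three, where matching under a fixed metric gives root-$n$ inference without any correction. It is not needed for the limit law in dimension five and above.

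**Table 1.** *Learning the stretch on the estimation sample, under (A1)–(A3) and the relevance condition of Theorem 3. The errors in the first two rows are leading terms when $\beta\neq0$.*

| Dimension | Learned stretch | Error of the estimator |
|---|---|---|
| $p=2,3$, diagonal | degenerates | $\beta\sqrt{2(p-1)\log\log n/n}$ |
| $p=2,3$, full | degenerates at a polynomial rate | $\beta\sqrt{\log n/n}$ |
| $p=4$ | stays well conditioned | $O_P(n^{-1/2})$ |
| $p\ge5$ | converges | usual matching bias plus usual normal limit |

The mechanism has three parts. First, very different stretches produce nearly uncorrelated matching noise, so a search over stretches acts like a search over many independent analyses. Second, in low dimensions the variation of the loss across these stretches is mostly noise. The search then favors stretches under which units with extreme outcomes are rarely chosen as neighbors within their own arm. Third, such units tend to have large Voronoi cells, so the *other* arm chooses them more often. If extreme outcomes lie mostly on one side of the mean, the imputed outcomes drift to that side.

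Section 3 sets up the framework, and Section 4 states the result on in-sample learning. Section 5 finds the range of the estimator over a family of stretches and derives that result from it. Section 6 gives examples, including irrelevant covariates. The remaining proofs are in Appendix A.

## 2 Related work

Abadie and Imbens (2006) developed the asymptotics of matching under a fixed metric. Chen and Han (2024) computed the limiting variance for a fixed number of matches, extending a Voronoi calculation of Devroye et al. (2017). Viel, Truquet and Yamane (2025) studied the second-order bias. The results we know for estimated metrics require the estimate to converge, and they build it without outcomes. Examples are estimated propensity scores (Abadie and Imbens, 2016), covariate ranks with a diverging number of matches (Cattaneo, Han and Lin, 2023), and pair matching with a root-$n$ consistent matrix (Jin, 2026). Here the metric depends on the outcomes and need not converge.

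Sample splitting is a standard safeguard (Athey and Imbens, 2016; Chernozhukov et al., 2018). Johnson, Quistorff and Goldman (2019) warn against learning a metric from outcomes pooled across arms. Abadie, Chingos and West (2018) find that leave-one-out fitting largely repairs the bias of stratifying on predicted outcomes. The drift found here survives both separating the arms and leaving one out.

Coker, Rudin and King (2021) call the range of results available to an analyst a *hacking interval*, and Morucci and Rudin (2020) compute such ranges over match assignments by optimization. We find the asymptotic length of this interval over stretches. Its iterated logarithm comes from a search over scales, as in Darling and Erdős (1956). The limiting metric for $p\ge5$ is a weighted form of the expected gradient outer product, which Trivedi et al. (2014) proposed for metric learning.

## 3 Framework

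We observe $n$ i.i.d. units $(X_i,T_i,Y_i)$ with $T_i\in\{0,1\}$. The dimension $p\geq2$ is fixed. We assume the following throughout.

- **(A1)** $X$ lies in a compact convex set $\mathcal X\subset\mathbb R^p$ with nonempty interior. For each $t$, the measure $F_t=P(X\in\cdot\,,T=t)$ has a Lipschitz, strictly positive density $f_t$ on $\mathcal X$. Write $F=F_0+F_1$ and $\pi_t=P(T=t)$.
- **(A2)** $Y=\mu_T(X)+\varepsilon$, where each $\mu_t$ is $C^2$ near $\mathcal X$. Given $(X,T)$, the noise has a law $Q_T$ with bounded support, mean zero and variance $\sigma_T^2>0$.
- **(A3)** The loss is $\ell(u)=u^2$, or it is $\ell(u)=|u|$ and $Q_0,Q_1$ have bounded densities.

The target is $\tau=E[\mu_1(X)-\mu_0(X)]$, which is the average treatment effect under ignorability. We call $(X_i,T_i)_{i\le n}$ the *design*. Constants $c,C>0$ depend only on the model and may change from line to line.

### 3.1 The space of stretches

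A matrix $M\ne0$ defines the distance $|x-y|_A=|M(x-y)|$, where $A=M^\top M$. Nearest neighbors do not depend on the scale of $A$, so we fix a convenient scale.

**Definition 1 (Stretch and Reach).** A *stretch* is a positive semidefinite matrix $A$ with $\det(I+A)=n^2$. Its *reach* is $r(A)=\lambda_{\min}(I+A)^{-1/2}\in[n^{-1/p},1]$. We write $\mathcal F$ for all stretches and $\mathcal D$ for the diagonal ones. For either class $\mathcal C$, let $\mathcal C(r)=\{A\in\mathcal C:r(A)\le r\}$. A sequence of families $\mathcal A_n$ is *tight* if $\sup_{\mathcal A_n}r(A)\to0$.

The reach measures the typical mismatch in the worst direction. A fixed nonsingular metric has reach of order $n^{-1/p}$. A stretch that discards a covariate has reach $1$.

**Definition 2 (Covering Number).** Let $\rho(A,A')$ be the least $\delta$ such that $e^{-\delta}(I+A)\preceq I+A'\preceq e^\delta(I+A)$. This is Thompson's metric. Let $\mathcal N(\mathcal A)$ be the least number of $\rho$-balls of radius one that cover $\mathcal A$.

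**Lemma 1 (Number of Stretches).** *For $n^{-1/p}\le r\le 1$ and $\nu=nr^p$,*
$$\mathcal N(\mathcal D(r))\asymp(1+\log\nu)^{p-1},\qquad \mathcal N(\mathcal F(r))\asymp\nu^{p-1}.$$

### 3.2 The estimator and the loss

Let $m_A(i)$ be the nearest unit to $i$ in the other arm, and let $s_A(i)$ be the nearest other unit in its own arm. Ties are broken by index. We ignore the exponentially unlikely event that an arm has fewer than three units. The estimator and the training loss are
$$\hat\tau(A)=\frac1n\sum_i(2T_i-1)(Y_i-Y_{m_A(i)}),\qquad L(A)=\frac1n\sum_i\ell(Y_i-Y_{s_A(i)}).$$
With absolute loss, $L$ is the objective in Equation (3) of Parikh et al. (2022), with hard one-neighbor weights and no penalty.

Let $N_j(A)=\#\{i:m_A(i)=j\}$, $D_j(A)=\#\{i:s_A(i)=j\}$ and $\lambda_j=f_{1-T_j}(X_j)/f_{T_j}(X_j)$. Rearranging the decomposition of Abadie and Imbens (2006) gives
$$\sqrt n\,(\hat\tau(A)-\tau)=\Psi_n+Z(A)+\sqrt n\,\mathrm{Bias}(A),\tag{1}$$
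where
$$\begin{aligned}
\Psi_n&=n^{-1/2}\sum_j\{\mu_1(X_j)-\mu_0(X_j)-\tau+(2T_j-1)(1+\lambda_j)\varepsilon_j\},\\
Z(A)&=n^{-1/2}\sum_j(2T_j-1)(N_j(A)-\lambda_j)\varepsilon_j,\\
\mathrm{Bias}(A)&=n^{-1}\sum_i(2T_i-1)\{\mu_{1-T_i}(X_i)-\mu_{1-T_i}(X_{m_A(i)})\}.
\end{aligned}$$
The term $\Psi_n$ does not depend on $A$. Its variance $V_{\rm eff}$ is the semiparametric efficiency bound.

For independent $\varepsilon,\varepsilon'\sim Q_t$, write the Hoeffding decomposition as
$$\ell(\varepsilon-\varepsilon')=\bar\ell_t+g_t(\varepsilon)+g_t(\varepsilon')+k_t(\varepsilon,\varepsilon'),$$
and put
$$\zeta_t=Eg_t^2,\qquad \xi_t=Ek_t^2,\qquad \gamma_t=E[\varepsilon\,\ell(\varepsilon-\varepsilon')].$$
The number $\gamma_t$ measures skewness. It vanishes for symmetric noise and equals $E\varepsilon^3$ for squared loss.

Let $\phi_t(u)=E\ell(u+\varepsilon-\varepsilon')-\bar\ell_t$. Then $\phi_t(u)\sim a_tu^2$ as $u\to0$, and $\phi_t(u)\asymp u^2$ on bounded sets. For squared loss $a_t=1$. For absolute loss, $\phi_t''/2$ is the density of $\varepsilon-\varepsilon'$, which is continuous and takes a value $a_t>0$ at zero.

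With $\Delta_i=\mu_{T_i}(X_i)-\mu_{T_i}(X_{s_A(i)})$, the signal and the noise in the loss are
$$J(A)=\frac1n\sum_i\phi_{T_i}(\Delta_i),\qquad W(A)=\frac1{\sqrt n}\sum_i\{(D_i(A)-1)g_{T_i}(\varepsilon_i)+k_{T_i}(\varepsilon_i,\varepsilon_{s_A(i)})\}.$$

## 4 Learning to Stretch Without Splitting

**Geometric constants.** Let $b_v$ be the Euclidean ball with center $v$ and radius $|v|$, and let $b_v^0$ be the ball with center $0$ and the same radius. Writing $|\cdot|$ also for volume, define
$$\alpha_p=\iint e^{-|b_v\cup b_w|}\,dv\,dw,\qquad q_p=\iint_{w\notin b_v,\ v\notin b_w}e^{-|b_v\cup b_w|}\,dv\,dw,$$
$$\chi_p=\int e^{-|b_v\cup b^0_v|}\,dv,\qquad \kappa_p=1-\iint_{w\notin b_v}e^{-|b_v\cup b_w|}\,dv\,dw.$$
The first three are classical. For a typical point of a unit Poisson process, they are the second moment of its Voronoi volume, the variance of its nearest-neighbor in-degree, and the probability that it is its neighbor's neighbor. The fourth, $\kappa_p$, is minus the covariance between that volume and that in-degree.

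**Lemma 2 (Large Cells Have Few Incoming Neighbors).** *$\kappa_p>0$ in every dimension.*

**Proof (Lemma 2).** Fix $v$. The map $w\mapsto|b_w^0\setminus b_v|$ carries Lebesgue measure outside $b_v$ to Lebesgue measure on $(0,\infty)$. Also $\int e^{-|b_v|}dv=1$. Hence
$$\iint_{w\notin b_v}e^{-|b_v\cup b_w^0|}\,dv\,dw=1.$$
The balls $b_w$ and $b_w^0$ have the same radius. If $w\notin b_v$, then $|w-v|\ge|v|$, so the center of $b_w$ is at least as far from $v$ as the center of $b_w^0$. Thus $|b_v\cup b_w|\ge|b_v\cup b^0_w|$, with strict inequality for $w$ near $-v$. ∎

The limiting covariance matrix $\Sigma$ of $(W,Z)$ will have entries
$$V_W=\sum_t\pi_t\{q_p\zeta_t+(1+\chi_p)\xi_t\}>0,\qquad V_{WZ}=-\kappa_p(\pi_0\gamma_1-\pi_1\gamma_0),$$
$$V_Z=\sum_t\sigma_t^2\int\{f_{1-t}+(\alpha_p-1)f_{1-t}^2/f_t\}.$$
The sum $V=V_{\rm eff}+V_Z$ is the fixed-metric variance of Chen and Han (2024). So $V_Z$ is the efficiency gap of matching. Set
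$$\beta=\frac{\kappa_p(\pi_0\gamma_1-\pi_1\gamma_0)}{\sqrt{V_W}},\qquad \Gamma=\sum_ta_t\int f_t^{1-2/p}\,\nabla\mu_t\nabla\mu_t^\top.$$
Let $\Gamma_{\mathcal F}=\Gamma$, and let $\Gamma_{\mathcal D}$ be the diagonal part of $\Gamma$. The condition $\Gamma_{\mathcal D}\succ0$ says that every covariate affects the mean outcome in some arm. The condition $\Gamma_{\mathcal F}\succ0$ says the same of every direction.

**Theorem 3 (In-Sample Learning).** *Let $\mathcal C$ be $\mathcal D$ or $\mathcal F$, suppose $\Gamma_{\mathcal C}\succ0$, and let $\hat A$ minimize $L$ over $\mathcal C$.*

*(a) Let $p\in\{2,3\}$. Put $h_n=\sqrt{2(p-1)\log\log n}$ for $\mathcal D$ and $h_n=\sqrt{\log n}$ for $\mathcal F$. Then*
$$\frac{\sqrt n\,(\hat\tau(\hat A)-\tau)}{h_n}\xrightarrow{P}\beta .$$
*Moreover $n^{1/p}r(\hat A)\to\infty$ in probability, and $r(\hat A)=n^{-1/4+o_P(1)}$ for $\mathcal F$.*

*(b) Let $p=4$. Then $r(\hat A)=O_P(n^{-1/4})$ and $\hat\tau(\hat A)-\tau=O_P(n^{-1/2})$.*

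*(c) Let $p\ge5$. Then $n^{-2/p}\hat A\xrightarrow{P}\Gamma_{\mathcal C}/(\det\Gamma_{\mathcal C})^{1/p}$ and*
$$\sqrt n\,\{\hat\tau(\hat A)-\mathrm{Bias}(\hat A)-\tau\}\Rightarrow N(0,V).$$

*(d) Let $p\in\{2,3\}$, and let $\tilde A$ minimize the loss on an independent sample of size $n$. Then $\sqrt n(\hat\tau(\tilde A)-\tau)/h_n\xrightarrow{P}0$. If both searches are confined to $\mathcal C(n^{-1/4}/\log n)$, then $\sqrt n(\hat\tau(\tilde A)-\tau)\Rightarrow N(0,V)$, while the displayed limit in (a) still holds for $\hat A$.*

When $\beta\neq0$, part (a) implies that any interval containing $\hat\tau(\hat A)$ and of length $O_P(n^{-1/2})$ has coverage tending to zero. Part (d) identifies reuse of the sample as the cause. For full matrices, learning also makes the reach polynomially larger than that of plain Euclidean matching.

## 5 The Range of the Estimator over Stretches

The main tool describes the loss noise and the estimator noise jointly, over an arbitrary family. It needs no relevance condition.

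**Theorem 4 (Range over a Family).** *Write $S(A)=(W(A),Z(A))$. Let $\mathcal A_n$ be deterministic nonempty families of stretches, and let $\mathcal N_n=\mathcal N(\mathcal A_n)$.*

*(a) On a set of designs whose probability tends to one, and which does not depend on the family, for all $u\ge0$,*
$$P\Big(\sup_{\mathcal A_n}|S|>C\sqrt{1+\log\mathcal N_n}+Cu\ \Big|\ \text{design}\Big)\le Ce^{-u^2}.$$

*(b) If $\mathcal A_n$ is tight and $\mathcal N_n\to\infty$, then for every $w\in\mathbb R^2$,*
$$\frac{\sup_{A\in\mathcal A_n}w^\top S(A)}{\sqrt{2\log\mathcal N_n}}\xrightarrow{P}\sqrt{w^\top\Sigma w}.$$

*(c) If $A_n$ is deterministic, $r(A_n)\to0$, and $\hat A_n$ is any random stretch with $\rho(\hat A_n,A_n)\xrightarrow{P}0$, then $\Psi_n+Z(\hat A_n)\Rightarrow N(0,V)$.*

Taking $w=(0,\pm1)$ and using (1) and Lemma 1 gives the hacking interval.

**Corollary 5 (Hacking Interval).** *Let $r_n\to0$ with $r_n=n^{-o(1)}$. The largest and smallest values of $\hat\tau(A)-\mathrm{Bias}(A)-\tau$ are*
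$$\pm(1+o_P(1))\sqrt{\frac{2(p-1)V_Z\log\log n}{n}}\ \text{ over }\mathcal D(r_n),\qquad \pm(1+o_P(1))\sqrt{\frac{2(p-1)V_Z\log n}{n}}\ \text{ over }\mathcal F(r_n).$$
*Over all of $\mathcal D$ and $\mathcal F$, singular stretches included, the orders are the same.*

The efficiency gap thus also measures how far the choice of metric can move the estimate. Diagonal stretches are usually preferred because they are easy to read. The corollary gives a second reason, since they replace $\log n$ by $\log\log n$.

**The signal is quadratic in the reach.** The next lemma controls the remaining terms uniformly.

**Lemma 6 (Signal and Bias).** *With probability tending to one, the following hold simultaneously for all $A\in\mathcal C$.*

*(a) $|\mathrm{Bias}(A)|+J(A)\le Cr(A)^2+n^{-0.51}$.*

*(b) If $\Gamma_{\mathcal C}\succ0$, then $J(A)\ge c\,r(A)^2-n^{-0.51}$. If also $p\ge5$, then $J(A)=(c_p+o(1))\operatorname{tr}(A^{-1}\Gamma_{\mathcal C})$ uniformly over any tight family, for a constant $c_p>0$.*

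*(c) There is a random $\Lambda_n$, not depending on $A$, such that*
$$\big|\sqrt nL(A)-\Lambda_n-W(A)-\sqrt nJ(A)\big|\le n^{-1/5}\,(1+\sqrt nJ(A)).$$

**Proof (Theorem 3).** *Selection step.* Suppose $\mathcal A_n'\subset\mathcal A_n$ are tight families that both satisfy $2\log\mathcal N\sim h_n^2\to\infty$. Suppose that $\sup_{\mathcal A_n'}\sqrt nJ=o_P(1)$, that $P(\hat A\in\mathcal A_n)\to1$, and that $L(\hat A)\le\min_{\mathcal A_n'}L$. Lemma 6(c) and Theorem 4(b) for $\mathcal A_n'$ give
$$W(\hat A)+\tfrac12\sqrt nJ(\hat A)\le-(\sqrt{V_W}+o_P(1))h_n .$$
Theorem 4(b) for $\mathcal A_n$ gives $W(\hat A)\ge-(\sqrt{V_W}+o_P(1))h_n$. Since $J\ge0$,
$$W(\hat A)/h_n\xrightarrow{P}-\sqrt{V_W},\qquad \sqrt nJ(\hat A)=o_P(h_n).\tag{2}$$
Now apply Theorem 4(b) with $w=(-1,z)$ and use (2):
$$zZ(\hat A)/h_n\le\sqrt{V_W-2zV_{WZ}+z^2V_Z}-\sqrt{V_W}+o_P(1)=z\beta+O(z^2)+o_P(1).$$
Letting $z\to0$ from each side yields
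$$Z(\hat A)/h_n\xrightarrow{P}\beta.\tag{3}$$

*Part (a).* Take $\mathcal A_n'=\mathcal C(n^{-1/4}/\log n)$ and $\mathcal A_n=\mathcal C(n^{-1/4}\log n)$. By Lemma 1, both satisfy $2\log\mathcal N\sim h_n^2$. For $\mathcal F$ this uses the identity $2(p-1)(1-p/4)=1$, which holds for $p=2,3$. By Lemma 6(a), $\sqrt nJ\to0$ uniformly on $\mathcal A_n'$.

Theorem 4(a) gives $\sup_{\mathcal C}|W|=O_P(\sqrt{\log n})$. Comparing $\hat A$ with any point of $\mathcal A_n'$ shows that $\sqrt nJ(\hat A)=O_P(\sqrt{\log n})$. Lemma 6(b) then puts $\hat A$ in $\mathcal A_n$ with probability tending to one. So (2) and (3) hold.

By (2) and Lemma 6, both $\sqrt n\,r(\hat A)^2$ and $\sqrt n\,\mathrm{Bias}(\hat A)$ are $o_P(h_n)$. The displayed limit follows from (1).

For fixed $R$, Theorem 4(a) shows that $W$ is uniformly $O_P(1)$ on $\mathcal C(Rn^{-1/p})$. By (2), $\hat A$ lies outside this set with probability tending to one. For small $\eta>0$, the family $\mathcal F(n^{-1/4-\eta})$ has $2\log\mathcal N\le(1-c\eta)h_n^2$, so Theorem 4(b) and (2) exclude it too.

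*Part (b).* Put $\nu(A)=nr(A)^4$. Apply Theorem 4(a) to the families $\{\nu\le2^k\}$ for $k\geq 1$, with $u$ a large multiple of $\sqrt k$. Summing over $k$ gives $|S(A)|\le O_P(1)\sqrt{1+\log\nu(A)}$ for all $A$ at once. Comparing $\hat A$ with the isotropic stretch and using Lemma 6 gives
$$\sqrt{\nu(\hat A)}\le O_P(1)\sqrt{1+\log\nu(\hat A)}.$$
Hence $\nu(\hat A)=O_P(1)$, and every term of (1) is $O_P(1)$.

*Part (c).* Let $A_n$ be the stretch proportional to $\Gamma_{\mathcal C}$. Then $\sqrt nJ(A_n)\asymp n^{1/2-2/p}$, which dominates $\sup|W|=O_P(\sqrt{\log n})$. Therefore $J(\hat A)\le(1+o_P(1))J(A_n)$. By Lemma 6(b), $r(\hat A)=O_P(n^{-1/p})$ and
$$\operatorname{tr}(\hat A^{-1}\Gamma_{\mathcal C})\le(1+o_P(1))\operatorname{tr}(A_n^{-1}\Gamma_{\mathcal C}).$$
Both $\det\hat A$ and $\det A_n$ are asymptotic to $n^2$. Thus the arithmetic and geometric means of the eigenvalues of $\hat A^{-1}\Gamma_{\mathcal C}$ have ratio tending to one. This forces $\rho(\hat A,A_n)\to0$ in probability, and Theorem 4(c) applies.

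*Part (d).* The proof of (a), applied to the training sample, gives $\sqrt n\,r(\tilde A)^2=o_P(h_n)$. Under the restricted search this quantity is $o(1)$. Condition on the training sample and use Theorem 4(c), Lemma 6(a) and (1). For the restricted in-sample search, use the selection step with $\mathcal A_n=\mathcal A_n'$. ∎

## 6 Examples

### 6.1 A randomized experiment with no effect

Let $X$ be uniform on the unit square, and treat each unit independently with probability $1/4$. Let $Y=|X|^2+\varepsilon$ in both arms, where $\varepsilon+1/3$ has density $2(1-v)$ on $[0,1]$. Then $\tau=0$ and $\Gamma\succ0$. Direct integration gives $\gamma_t=1/135$ for squared loss and $\gamma_t=1/90$ for absolute loss.

Hence $\beta>0$ for both losses. An analyst who learns the stretch in-sample and uses a standard error of order $n^{-1/2}$ finds a significant positive effect with probability tending to one.

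### 6.2 Irrelevant covariates

Irrelevant covariates are a main reason to learn a stretch. The drift in the stochastic part of the error persists in every dimension when few covariates matter.

**Corollary 7 (Irrelevant Covariates).** *Let $\mathcal X$ be an axis-parallel box, and suppose $(\mu_0,\mu_1)$ depends on at most three coordinates. Let $r_n\to0$ with $r_n=n^{-o(1)}$, and let $\hat A$ minimize $L$ over $\mathcal D(r_n)$. Then, for every $p\ge2$,*
$$\frac{\sqrt n\,\{\hat\tau(\hat A)-\mathrm{Bias}(\hat A)-\tau\}}{\sqrt{2(p-1)\log\log n}}\xrightarrow{P}\beta .$$

If the $\mu_t$ are constant, the bias term is zero and the corollary describes the whole error.

## 7 Conclusion and Discussion

A finite-dimensional metric, trained by a leave-one-out loss within each arm, can still invalidate matching inference. For one-neighbor matching under our assumptions, the outcome is decided by a comparison between the signal $n^{-2/p}$ in the loss and its noise $n^{-1/2}$. When the noise dominates, the search selects an extreme fluctuation, and Lemma 2 transmits that fluctuation to the estimate.

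The results have limits. They concern the average effect, one match and hard weights. They do not cover the softmax objective implemented in MALTS, several matches, growing dimension, or noise whose law varies with the covariates. The drift grows slowly, and we make no claim about its size at practical sample sizes. When $\beta=0$, Theorem 3(a) shows only that the leading drift vanishes, not that the usual intervals are valid.

## Appendix A

We say that an event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$, uniformly in any deterministic stretches involved. Polynomially many such events may be intersected.

Let $B_A(x,R)$ denote an open $|\cdot|_A$-ball. Let $K_j=N_j+D_j$. Let $H(A,A')$ be the fraction of units $i$ for which $(s_A(i),m_A(i))\ne(s_{A'}(i),m_{A'}(i))$.

**Proof (Lemma 1).** Congruences act transitively and isometrically on positive definite matrices with Thompson's metric. They preserve the measure $(\det P)^{-(p+1)/2}dP$. So balls of equal radius have equal measure. Also, a ball of radius $R$ is covered by $C_R\delta^{-p^2}$ balls of radius $\delta\le1$, a fact we use again below.

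Taking logarithms identifies $\mathcal D(r)$ with the simplex $\{z\ge0:\sum_j z_j=2\log\nu\}$ in the supremum norm. This gives the first claim.

The isometry $A\mapsto P=r^{-2}(I+A)^{-1}$ maps $\mathcal F(r)$ onto $\{0\prec P\preceq I:\det P=\nu^{-2}\}$. Near this set the invariant density is of order $\nu^{p+1}$. In terms of eigenvalues $l_1>\dots>l_p$, Lebesgue measure has density proportional to $\prod_{i<j}(l_i-l_j)\le\prod_jl_j^{p-j}$.

Integrating over $l_p$ first shows that $\{0\prec P\preceq2I:\det P\le C\nu^{-2}\}$ has Lebesgue measure $O(\nu^{-2})$. This set contains the $\tfrac12$-neighborhood of the family, so packing gives $\mathcal N\le C\nu^{p-1}$.

For the lower bound, let $\nu$ be large. Put $l_1,\dots,l_{p-1}$ in fixed disjoint subintervals of $[\frac12,1]$, and require $\det P\in[\nu^{-2},2\nu^{-2}]$. These matrices have Lebesgue measure at least $c\nu^{-2}$. Rescaling shows that each lies within distance one of the family. Hence $\mathcal N\ge c\nu^{p-1}$. ∎

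**Lemma 8 (Regularity of the Design).** *As $A$ varies, $(s_A,m_A)$ takes at most $n^C$ values. W.o.p., the following hold simultaneously for all stretches $A,A'$.*

*(a) Every ball about a unit that extends no farther than its second nearest neighbor in some arm has $F$-mass at most $C\log^2n/n$. Each unit is one of the two nearest neighbors, within its arm, of at most $C\log^2n$ units.*

*(b) $H(A,A')\le C\rho(A,A')^{1/3}+Cn^{-0.49}$.*

*(c) $n^{-1}\sum_jK_j(A)^3\le C$.*

**Proof (Lemma 8).** The maps $s_A,m_A$ are determined by the signs of at most $n^3$ linear forms in $A$. This gives the count.

*Doubling.* Let $x\in\mathcal X$ and $z\ge1$. By convexity, contraction by $1/z$ about $x$ maps $\mathcal X\cap B_A(x,zR)$ into $\mathcal X\cap B_A(x,R)$. Hence, for every $A$,
$$F_t\big(B_A(x,zR)\setminus B_A(x,R)\big)\le C(z^p-1)F_t(B_A(x,R)).\tag{4}$$
In particular, for $x,y\in\mathcal X$,
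$$F_t(B_A(y,|y-x|_A))\ge c\,\upsilon_A(y),\qquad\text{where }\upsilon_A(y)=F(B_A(x,|y-x|_A)).\tag{5}$$
Under $F$, the variable $\upsilon_A$ is uniform on $[0,1]$.

*Part (a).* The open and closed balls of all stretches form a VC class. By the relative VC inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1), w.o.p. every such ball $E$ contains between $\frac12nF_t(E)-C\log^2n$ and $2nF_t(E)+C\log^2n$ units of arm $t$. The first claim follows.

For the second, fix $j$ and take the farthest unit $i$ that lists $j$. By the first claim and (5), the closed ball about $X_j$ through $X_i$ has mass at most $C\log^2n/n$. So it contains at most $C\log^2n$ units.

*Local averages.* Fix $A,A'$. The *record* of a unit consists of its own covariates and arm, the indices and covariates of its two nearest neighbors in each arm, and the indices and arms of the units that choose it. These are taken under both stretches. Let $\Phi$ be the average over units of a function of the record. Suppose the terms are always at most $n^C$ in size, and w.o.p. at most a deterministic $b\ge1/n$. Then
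$$|\Phi-E\Phi|\le b\,n^{-0.49}\quad\text{w.o.p.}\tag{6}$$
To see this, resample one unit. A neighbor list changes only if it belongs to that unit or contains it before or after resampling. By (a), w.o.p. at most $C\log^2n$ records change. So the increments of the Doob martingale have $L^k$ norm at most $C_kb\log^2n/n$. Burkholder's inequality gives $\|\Phi-E\Phi\|_k\le C_kb\log^2n/\sqrt n$ for every $k$, and (6) follows.

*Part (b).* Let $\rho(A,A')\le\delta\le1/4$. Then $\big||u|_{A'}^2-|u|_A^2\big|\le2\delta(|u|_A^2+|u|^2)$ for all $u$. Let $d_1\le d_2$ be the $A$-distances from a unit to its two nearest neighbors in arm $t$. If its nearest neighbor in that arm changes under $A'$, then
$$d_2^2\le d_1^2+C\delta(d_1^2+1).\tag{7}$$
We show that (7) has probability at most $C\delta^{1/3}$.

Let $\omega_1\ge\dots\ge\omega_p$ be the eigenvalues of $A^{1/2}$. Then $\prod_j(1+\omega_j^2)^{1/2}=n$, and $\omega_1\ge1$ for large $n$. So for $\eta\le1$,
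$$F(B_A(x,\eta))\le C\prod_j\min(1,\eta/\omega_j)\le C\eta/n.\tag{8}$$
Thus $P(d_1\le\delta^{1/3})\le C\delta^{1/3}$.

If $d_1>\delta^{1/3}$, then (7) implies $d_2\le(1+C\delta^{1/3})d_1$. By (4), the $F_t$-masses of the two balls then have ratio at most $1+C\delta^{1/3}$. The probability of this is at most
$$n^2\int_0^1C\delta^{1/3}u(1-u)^{n-3}\,du\le C\delta^{1/3}.$$

Take an $n^{-3}$-net of $\mathcal F$ of polynomial size. Apply (6) to the indicator of (7), at every net point and every dyadic $\delta\in[n^{-3},1/4]$. Comparing both $A$ and $A'$ with a net point near $A$ proves (b).

*Part (c).* Condition on $(X_1,T_1)=(x,t)$. A unit at $y$ chooses unit 1 only if $B_A(y,|y-x|_A)$ contains no other unit of arm $t$. By (5), for $k\le3$ the $k$th factorial moment of $K_1$ is at most $(n\int_0^1e^{-cnu}du)^k\le C$. So (6) proves (c) on the net. By (a) and (b), moving to the nearest net point changes the average by at most $Cn^{-0.49}\log^4n$. ∎

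**Lemma 9 (Covariances).** *Let $A=A_n$ and $A'=A_n'$ be deterministic, with reaches tending to zero. Then the expectation of $\operatorname{Cov}(S(A)\mid\text{design})$ tends to $\Sigma$. If $\rho(A,A')\to\infty$, the expectation of $\operatorname{Cov}(S(A),S(A')\mid\text{design})$ tends to zero. Both conditional covariances are w.o.p. within $n^{-0.4}$ of their expectations.*

**Proof (Lemma 9).** Use primes for quantities computed under $A'$. By orthogonality of the Hoeffding decomposition, the conditional covariances are
$$\begin{aligned}
\operatorname{Cov}(Z,Z')&=n^{-1}\sum_i\sigma_{T_i}^2(N_i-\lambda_i)(N_i'-\lambda_i),\\
\operatorname{Cov}(W,Z')&=n^{-1}\sum_i(2T_i-1)\gamma_{T_i}(D_i-1)(N_i'-\lambda_i),\\
\operatorname{Cov}(W,W')&=n^{-1}\sum_i\Big[\zeta_{T_i}(D_i-1)(D_i'-1)+\xi_{T_i}\big(1_{s(i)=s'(i)}+1_{s'(s(i))=i}\big)\Big].
\end{aligned}$$
These are local averages, so (6) gives the last claim.

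Condition on $(X_1,T_1)=(x,t)$ with $x$ interior, and write $\lambda=\lambda_1$. Let $E_y=B_A(y,|y-x|_A)$ and $E_y'=B_{A'}(y,|y-x|_{A'})$. Count ordered pairs of distinct units, from arms $u$ and $u'$, that choose unit 1 under $A$ and $A'$ respectively. The expected count is
$$(n-1)(n-2)\iint f_u(y)f_{u'}(y')\,\iota(y,y')\,\big(1-F_t(E_y\cup E'_{y'})\big)^{n-3}\,dy\,dy'.\tag{9}$$
Here the indicator $\iota$ requires $y'\notin E_y$ if $u'=t$, and $y\notin E'_{y'}$ if $u=t$.

First moments, the terms in which one unit chooses unit 1 under both stretches, and the two indicators in $\operatorname{Cov}(W,W')$ are analogous single integrals. By (5), all these integrals are bounded uniformly in $x$. The part where $n\upsilon_A$ or $n\upsilon_{A'}$ exceeds $R$ contributes at most $Ce^{-cR}$.

On the remaining part, substitute $y=x+f_t(x)^{-1/p}A^{-1/2}v$, and likewise for $y'$. The new variables are bounded. Since the reach vanishes, $\det A\sim n^2$ and the ellipsoids shrink to $x$. For $A=A'$, bounded convergence gives
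$$EN_1\to\lambda,\qquad ED_1\to1,\qquad EN_1^2\to\lambda+\alpha_p\lambda^2,$$
$$ED_1^2\to1+q_p,\qquad EN_1D_1\to(1-\kappa_p)\lambda,\qquad P(s(s(1))=1)\to\chi_p.$$
Integrating over $(x,t)$ gives $\Sigma$.

Now let $\rho(A,A')\to\infty$. The matrix $A^{-1/2}A'A^{-1/2}$ has determinant tending to one and largest eigenvalue tending to infinity. Hence, for every fixed $R$,
$$|B_A(x,R)\cap B_{A'}(x,R)|=o(1/n).$$
Every truncated single integral involving both stretches is supported in such an intersection, so it vanishes in the limit. In the truncated form of (9), $\iota\to1$ in measure and $nF_t(E_y\cap E'_{y'})\to0$. So (9) tends to the product of the limiting means, and all centered cross-moments vanish. ∎

**Proof (Theorem 4).** Condition on a design satisfying Lemma 8.

*Step 1: oscillations.* Changing $\varepsilon_j$ changes $S(A)$ by at most $c_j(A)=C(1+K_j(A))/\sqrt n$. By Lemma 8(c), $\sum_jc_j(A)^2\le C$. So $S(A)$ is centered and uniformly sub-Gaussian, by McDiarmid's inequality. Next,
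$$\sqrt n\,(W-W')=\sum_i\{\ell(\varepsilon_i-\varepsilon_{s(i)})-\ell(\varepsilon_i-\varepsilon_{s'(i)})\},$$
$$\sqrt n\,(Z-Z')=\sum_i(2T_i-1)(\varepsilon_{m'(i)}-\varepsilon_{m(i)}).$$
Only $nH$ indices contribute. Let $e_j$ count the contributing terms that contain $\varepsilon_j$. Then $\sum e_j\le CnH$ and $\sum e_j^3\le Cn$, so $\sum e_j^2\le Cn\sqrt H$. Thus $S$ has sub-Gaussian increments for the pseudometric $CH^{1/4}$.

In the pseudometric $H^{1/4}$, a unit $\rho$-ball has $\eta$-covering number at most $C\eta^{-C}$. For $\eta\ge n^{-1/10}$ this follows from Lemma 8(b). For smaller $\eta$ it follows from the count $n^C$. A $\rho$-ball of radius $\delta\le1$ has diameter at most $C(\delta+1/n)^{1/12}$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) now gives, for every $A_0$,
$$P\Big(\sup_{\rho(A,A_0)\le\delta}|S(A)-S(A_0)|>C(\delta+1/n)^{1/24}(1+u)\Big)\le Ce^{-u^2}.\tag{10}$$
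Part (a) follows by a union bound over a net.

For part (c), (10) gives $Z(\hat A_n)-Z(A_n)=o_P(1)$. Given the design, $n^{-1/2}\sum_j(2T_j-1)(1+N_j)\varepsilon_j$ is a sum of independent terms of size $O(n^{-1/2}\log^2n)$. By (6) and the moments computed for Lemma 9, its variance converges in probability to $V-\operatorname{Var}\{\mu_1(X)-\mu_0(X)\}$. So it has a normal limit conditionally on the design. The rest of $\Psi_n+Z(A_n)$ is a normalized i.i.d. sum of functions of the design. This proves (c).

*Step 2: exponential moments.* We use a bound of Féray, Méliot and Nikeghbali (2016, Section 9.1). Consider a sum of $n$ variables, each bounded by $b$, with a dependency graph of maximal degree $d$. Its $k$th cumulant is at most $2^{k-1}k^{k-2}n(d+1)^{k-1}b^k$ in absolute value.

Apply this to $\Xi=\theta^\top S(A)+\theta'^\top S(A')$ with $|\theta|,|\theta'|=O(\sqrt{\log n})$. By Lemma 8(a), we may take $d=O(\log^2n)$ and $b=O(n^{-1/2}\log^3n)$. The cumulant series converges, and its terms of order three and higher sum to $O(nd^3b^3)=o(1)$. Therefore, uniformly,
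$$\log Ee^{\Xi}=\tfrac12\operatorname{Var}\Xi+o(1).\tag{11}$$
This range of $\theta$ suffices because $\log\mathcal N_n=O(\log n)$.

*Step 3: upper bound in (b).* Write $G_A=w^\top S(A)$ and $\varsigma^2=w^\top\Sigma w$. Lemma 9 holds along every sequence, hence uniformly over tight families. We may also assume that the design satisfies its last claim on any fixed set of polynomial size.

Take a $\delta$-net in $\mathcal A_n$ of size at most $C_\delta\mathcal N_n$. By (11) and Chernoff's bound, the maximum of $G_A$ on the net is at most $(\varsigma+o_P(1))\sqrt{2\log\mathcal N_n}$. By (10), passing from the net to $\mathcal A_n$ adds at most $C\delta^{1/24}\sqrt{\log\mathcal N_n}$, with probability tending to one. Let $\delta\to0$. If $\varsigma=0$, this bound for $\pm w$ completes the proof, so assume $\varsigma>0$.

*Step 4: lower bound in (b).* We combine the second moment method with concentration, a device used by Frieze (1990). Fix $\eta>0$. By Lemma 9, there is $R>2$ such that, for large $n$, any maximal $R$-separated subset $\mathcal B\subset\mathcal A_n$ satisfies
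$$\operatorname{Var}(G_A+G_{A'})\le2\varsigma^2(1+\eta)\quad\text{for distinct }A,A'\in\mathcal B.$$
Its size $m$ is comparable to $\mathcal N_n$, with constants depending on $R$. Put $u=\varsigma\sqrt{2\log m}$.

By (11) and the Gärtner–Ellis theorem, $P(G_A\ge u)=m^{-1+o(1)}$ uniformly on $\mathcal B$. By (11) and Chernoff's bound for $G_A+G_{A'}$,
$$P(G_A\ge u,\ G_{A'}\ge u)\le2m^{-2/(1+\eta)}\le2m^{-2+2\eta}.$$
So $G^*=\max_{\mathcal B}G_A$ satisfies $P(G^*\ge u)\ge m^{-3\eta}$ for large $n$, by the second moment inequality.

Let $G^*_j$ be the infimum of $G^*$ over the value of $\varepsilon_j$. Evaluating at a maximizer $A$ shows that
$$\sum_j(G^*-G_j^*)^2\le|w|^2\sum_jc_j(A)^2\le v$$
for a constant $v$. Under this condition, $\operatorname{Var}G^*\le v$ and $P(G^*>EG^*+z)\le e^{-z^2/(2v)}$ for $z>0$ (Boucheron, Lugosi and Massart, 2013, Theorems 3.1 and 6.7). Hence $EG^*\ge u-\sqrt{6v\eta\log m}$, and $G^*=EG^*+O_P(1)$. Letting $\eta\to0$ proves (b). ∎

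**Proof (Lemma 6).** *Step 1: one displacement.* Fix $A$ with $r=r(A)\le1/2$. Then $|u|\le2r|u|_A$, $\det A\asymp n^2$ and $\|A^{1/2}\|\le Cnr^{p-1}$.

Suppose $x$ and $x+u$ lie in $\mathcal X$. The ball $B_A(x,|u|_A)$ contains the Euclidean ball about $x$ of radius $c|u|/(nr^p)$. By convexity, its intersection with $\mathcal X$ contains a Euclidean ball of comparable radius. That intersection is convex and also contains a segment of length $|u|$. Therefore
$$F_t(B_A(x,|u|_A))\ge c\,|u|^p/(nr^p)^{p-1}.\tag{12}$$

Let $U$ be the displacement from $X_1=x$ to the nearest other unit of arm $t$. Its conditional density is
$$(n-1)f_t(x+u)\,\big(1-F_t(B_A(x,|u|_A))\big)^{n-2}.\tag{13}$$
Let $\mathcal I$ be the event that $B_A(x,|U|_A)\subset\mathcal X$. Then $P(\mathcal I,|U|_A>R\mid x)\le e^{-cR^p}$, so $E[|U|^k;\mathcal I\mid x]\le C_kr^k$. Apart from the Lipschitz factor $f_t(x+u)$, both (13) and $\mathcal I$ are symmetric in $u$. Hence $|E[U;\mathcal I\mid x]|\le Cr^2$.

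For the boundary, we claim that
$$P(\mathcal I^c,\ |U|>zr)\le Cr(1+z)^{-2}\qquad(z\ge0).\tag{14}$$
Let $d(x)$ be the Euclidean distance from $x$ to $\partial\mathcal X$. Then $P(\mathcal I^c\mid x)\le e^{-c(d(x)/r)^p}$ and $P(d(X_1)\le u)\le Cu$. So $P(\mathcal I^c)\le Cr$, which settles $z\le1$. We may also assume $zr\le\operatorname{diam}\mathcal X$.

If $p=2$, (12) gives $P(|U|>zr\mid x)\le e^{-cz^2}$. Take the geometric mean with the bound on $P(\mathcal I^c\mid x)$ and integrate to obtain (14).

If $p\ge3$, tile space by cubes for the norm $|\cdot|_A$, each of $A$-diameter $z/2$. Each tile has volume of order $z^p/n$ and Euclidean diameter at most $zr$. If $|U|>zr$, the tile containing $X_1$ has no other unit of arm $t$. For a tile inside $\mathcal X$, this has conditional probability at most $e^{-cz^p}$, and we argue as for $p=2$. At most $Cnrz^{1-p}$ tiles meet the boundary. Each such tile $Q$ contributes at most $F(Q)(1-cF(Q))^{n-1}\le C/n$. This proves (14).

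Integrating (14) gives $E[|U|;\mathcal I^c]\le Cr^2$ and $E[|U|^2;\mathcal I^c]\le Cr^3\log(C/r)$. Taylor expansion of $\mu_t$ now yields
$$|E\,\mathrm{Bias}(A)|+EJ(A)\le Cr^2.\tag{15}$$
This bound is trivial for $r>1/2$.

As $r\to0$, (13) shows that $A^{1/2}U$ converges in law to an isotropic vector with density $f_t(x)e^{-f_t(x)|b_v|}$. Its covariance is $c_pf_t(x)^{-2/p}I$. The bounds above make $|U|^2/r^2$ uniformly integrable, so
$$EJ(A)=c_p\operatorname{tr}(A^{-1}\Gamma)+o(r^2).\tag{16}$$

*Step 2: lower bound on the signal.* Now let $A\in\mathcal C$ be arbitrary. Put $u=(I+A)^{-1/2}v$ with $|v|\le\eta<1$, and restrict to $d(x)\ge\eta$. Then $|u|\le\eta r$, $|u|_A\le1$ and $du=dv/n$. By (8), the density (13) is at least $cn$ on this set. Also
$$\{\mu_t(x+u)-\mu_t(x)\}^2\ge\tfrac12(\nabla\mu_t(x)^\top u)^2-C|u|^4.$$
Integration gives
$$EJ(A)\ge\eta^{p+2}\big\{c\operatorname{tr}((I+A)^{-1}\Gamma_\eta)-C\eta^2r^4\big\},$$
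where $\Gamma_\eta$ is $\Gamma$ with its integrals restricted to $d(x)\ge\eta$. If $\Gamma_{\mathcal C}\succ0$, a small fixed $\eta$ gives
$$EJ(A)\ge cr^2.\tag{17}$$

*Step 3: uniformity.* Take an $n^{-3}$-net of $\mathcal C$ of polynomial size, and let $A_0$ be a net point near $A$. Each term of $J$ and $\mathrm{Bias}$ is at most a constant times the corresponding displacement. Let $b$ bound the displacements. By (6) and Lemma 8(b), $J(A)$ and $\mathrm{Bias}(A)$ are w.o.p. within $Cbn^{-0.49}$ of the expectations at $A_0$.

If $r(A)\ge n^{-1/5}$, take $b=C$. The error is then at most $Cn^{-0.09}r(A)^2$.

If $r(A)<n^{-1/5}$, then $p\le4$. By (12) and Lemma 8(a), every displacement satisfies
$$|U|^p\le Cn^{p-2}r^{p(p-1)}\log^2n.$$
For $p=2,3,4$ this allows $b=n^{-1/16}$, so the error is $O(n^{-0.55})$. Parts (a) and (b) now follow from (15)–(17).

*Step 4: the loss.* Write
$$\ell(Y_i-Y_{s(i)})=\ell(\varepsilon_i-\varepsilon_{s(i)})+\phi_{T_i}(\Delta_i)+\varrho_i .$$
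The first terms sum to $\sqrt n(\Lambda_n+W(A))$, where $\Lambda_n=n^{-1/2}\sum_i\{\bar\ell_{T_i}+2g_{T_i}(\varepsilon_i)\}$. Given the design, $\varrho_i$ is centered and $|\varrho_i|\le C|\Delta_i|$.

By Lemma 8(a) and Cauchy–Schwarz, the squared bounded differences of $\sum_i\varrho_i$ add up to at most $CnJ(A)\log^2n$. McDiarmid's inequality and a union bound over the $n^C$ maps $s_A$ give, w.o.p. and for all $A$,
$$n^{-1/2}\Big|\sum_i\varrho_i\Big|\le\sqrt{J(A)}\,\log^2n\le n^{-1/4}(1+\sqrt nJ(A))\log^2n .$$
This proves (c). ∎

**Proof (Corollary 7).** Let $\mathcal A_n=\mathcal D(r_n)$. Let $\mathcal A'_n$ be the subfamily with $1+A_{jj}\ge n^{0.6}$ for every relevant coordinate $j$. Since $3\times0.6<2$, both families are simplices with side of order $\log n$ in logarithmic coordinates. So both satisfy $2\log\mathcal N\sim2(p-1)\log\log n$.

For $A\in\mathcal A_n$ and $x\in\mathcal X$, the set $\mathcal X\cap B_A(x,R)$ contains a box with sides $c\min(1,RA_{jj}^{-1/2})$. Its volume is at least $cR/n$ when $1\le R\le\|A^{1/2}\|$, and $\|A^{1/2}\|\ge cn^{1/p}$. By Lemma 8(a), every neighbor distance in $|\cdot|_A$ is therefore at most $C\log^2n$.

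On $\mathcal A_n'$ this gives $|\Delta_i|\le Cn^{-0.3}\log^2n$, so $\sqrt nJ\to0$ uniformly. The selection step in the proof of Theorem 3 yields (3), and (1) completes the proof. ∎
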